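\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\renewcommand{\d}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Jb}{\overline{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Brownian Limit of a Control Problem with Linear Fractional Noise and Path-Dependent Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a scalar control system with bounded Lipschitz coefficients, driven by a standard Brownian motion and by a linear fractional noise $\sigma X\,\d B^H$ of divergence type. For $\sigma=0$ and for $H=1/2$ it is a classical It\^o system. We ask whether the optimal value tends to the classical one as these cases are approached, when the cost is a Lipschitz function of the path for an $L^1$ norm. In general it does not. We prove that the limit always exists and is the value of a problem in which finitely many copies of the classical system are controlled and the observed path jumps from copy to copy. Among systems whose Brownian coefficient is uncontrolled, the costs which always give the classical limit are exactly the submodular ones. For convex functions of time averages the limit is a mean-field control problem. For costs depending on three dates, it is undecidable whether the limit as $\sigma\to0$ vanishes.
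\end{abstract}

\section{Introduction}

We are interested in how the value of a control problem depends on the intensity $\sigma\in\R$ and on the Hurst parameter $H\in(0,1)$ of a fractional noise. The state is given by the scalar equation of Buckdahn and Jing \cite{BJ},
\begin{equation}\label{eq:state}
\left\{
\begin{array}{l}
\d X^u(t)=\sigma X^u(t)\,\d B^H(t)+\beta(t,X^u(t),u(t))\,\d W(t)+b(t,X^u(t),u(t))\,\d t,\quad t\in[0,T],\\
X^u(0)=x_0.
\end{array}\right.
\end{equation}
The Brownian motion $W$ and the fractional Brownian motion $B^H$ are independent, the control $u$ is adapted to both, and the integral with respect to $B^H$ is of divergence type. We let the cost depend on the path:
\begin{equation}\label{eq:cost}
J(u)=\E\left[\Psi(X^u)+\int_0^Tf(t,X^u(t),u(t))\,\d t\right],\qquad V(\sigma,H)=\inf_uJ(u).
\end{equation}
Here $\Psi$ is Lipschitz on $L^1(\mu)$ for some probability measure $\mu$ on $(0,T]$. This includes terminal costs, costs depending on finitely many dates, and functions of time averages.

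Equations with a linear divergence term can be solved by the anticipative Girsanov transformations of Buckdahn \cite{Bu}; see Jien and Ma \cite{JiMa} and Jing and Le\'on \cite{JL} for fractional noise. With this method Buckdahn and Jing proved a maximum principle for (\ref{eq:state}), for $H<1/2$ and a terminal cost $\Psi$. In their Section 4 they check that it becomes Peng's principle \cite{P90} if one puts $\sigma=0$ or $H=1/2$. Our question is whether the control problem also \emph{converges} to the classical one as $\sigma\to0$ or $H\to1/2$.

For pathwise integrals, the known results on such limits are positive. Richard and Talay \cite{RT} estimate the sensitivity of marginal laws and passage times as $H\downarrow1/2$. Continuity in $H$ for rough equations is proved by De Vecchi \textit{et al.} \cite{DGMU}; see also Kwossek \textit{et al.} \cite{KNP}. The closest work on control that we know is by Pradhan \textit{et al.} \cite{PSY}. For Lipschitz feedbacks and running and terminal costs, they show that nearly optimal policies of the Brownian model remain nearly optimal under nearby rough noises, including fractional ones. Divergence integrals are different, because their value at one sample path depends on the integrand at other sample paths. Bj\"ork and Hult \cite{BH} stressed this point for Wick products in finance. To our knowledge, its effect on the limit of the optimal value has not been studied.

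The effect can be large. Take $b(t,x,u)=u\in[-1,1]$, $\beta=0$, $x_0=0$ and $0<s<t\le T$. We shall see that
\begin{equation}\label{eq:example}
\sup_u\E|X^u(t)-X^u(s)|=t+s\qquad\text{whenever }\sigma\ne0\text{ and }H\ne1/2.
\end{equation}
The supremum equals $t-s$ for $\sigma=0$, and it is strictly less than $t+s$ for $H=1/2$.

Our main result, Theorem \ref{thm:main}, identifies the limit in general. We introduce a \emph{replica problem}, in which copies of the system are indexed by a finite abelian group $G$, and $\Psi$ is evaluated on the paths $t\mapsto X^{g+\gamma(t)}(t)$, for a map $\gamma$ chosen by the controller. We prove that its value $\Vb$ is continuous in $(\sigma,H)$, and that $V=\Vb$ as soon as $\sigma\neq0$ and $H\ne1/2$. The limit of $V$ is therefore the replica value of the classical system.

We then determine when this is the classical value (Theorem \ref{thm:sub}). It always is for the terminal costs of \cite{BJ}. If $\beta$ does not depend on the control, or if $\Psi$ involves at most two dates, the two values agree for all systems if and only if $\Psi$ is submodular. With three dates and a controlled $\beta$, submodularity no longer suffices. We also compute the limit in two families of examples, which lead to mean-field control and to ground states of lattice models.

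Throughout, the state is scalar and $\sigma$ is constant in time. The state is defined by the solution formula of \cite{BJ}, which makes sense for every $H\in(0,1)$.

Section 2 collects facts on the fractional Brownian motion and on Girsanov transformations. Section 3 introduces the replica problem and states the main theorem. Section 4 compares the limit with the classical problem. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{General Setting and Fractional Brownian Motion}

Let $\Omega=C_0([0,T])^2$ carry the Wiener measure $\PP$. Let $(W,W^0)$ be the coordinate process and $\mathbb H=(\mathcal H_t)$ its filtration. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2([0,T])$.

All fractional Brownian motions are realized on $\Omega$ by $B^H(t)=\int_0^tK_H(t,r)\,\d W^0(r)$. Here $K_H(t,r)=0$ for $r\ge t$ and, for $0<r<t$,
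\[
K_H(t,r)=c_H\left[\Big(\frac tr\Big)^{H-\frac12}(t-r)^{H-\frac12}-\Big(H-\frac12\Big)r^{\frac12-H}\int_r^ty^{H-\frac32}(y-r)^{H-\frac12}\,\d y\right].
\]
The constant $c_H>0$ is continuous in $H$, and $c_{1/2}=1$. The processes $B^H$ and $W^0$ generate the same filtration up to null sets, and
\[
R_H(r,t):=\langle K_H(r,\cdot),K_H(t,\cdot)\rangle=\tfrac12\big(r^{2H}+t^{2H}-|t-r|^{2H}\big);
\]
see Norros \textit{et al.} \cite{NVV}. We put
\[
\Pi=\R\times(0,1),\qquad \Pi_0=\{(\sigma,H)\in\Pi:\ \sigma=0\text{ or }H=1/2\},
\]
and, for $\pi=(\sigma,H)\in\Pi$, we let $h_t=h_t^\pi=\sigma K_H(t,\cdot)\in L^2$.

\begin{lemma}\label{lem:kernel}
The map $(\pi,t)\mapsto h^\pi_t$ is continuous from $\Pi\times[0,T]$ to $L^2$. For $0<s<T$, the map $(s,T]\ni t\mapsto h^\pi_tI_{[0,s]}$ has a holomorphic extension to $\{\mathrm{Re}\,z>s\}$, with values in the complexification of $L^2$. This extension is jointly continuous in $(\pi,z)$.
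\end{lemma}

\noindent\textit{Proof:} For fixed $t$, both $K_H(t,r)$ and $|K_H(t,\cdot)|=t^H$ are continuous in $H$. Hence $H\mapsto K_H(t,\cdot)$ is continuous in $L^2$. Together with $|K_H(t,\cdot)-K_H(t',\cdot)|=|t-t'|^H$, this gives the first claim. Next,
\[
\partial_tK_H(t,r)=c_H\big(H-\tfrac12\big)\,r^{\frac12-H}\cdot t^{H-\frac12}(t-r)^{H-\frac32},\qquad r<t.
\]
The function $r^{1/2-H}$ depends continuously on $H$ in $L^2$. The function $z^{H-1/2}(z-r)^{H-3/2}$, viewed as an element of $C([0,s])$, is holomorphic on $\{\mathrm{Re}\,z>s\}$ and continuous in $(H,z)$. It remains to integrate from $T$ to $z$. $\Box$
\medskip

The next lemma says that an initial piece of $B^H$ can have almost any covariance with the future. It is an elementary case of the Runge property of nonlocal operators, for which we refer to Dipierro \textit{et al.} \cite{DSV} and Ghosh \textit{et al.} \cite{GSU}.

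\begin{lemma}\label{lem:runge}
Let $H\neq1/2$ and $0<2\delta<T$. The functions $R_H(r,\cdot)$, $0<r\le\delta/2$, span a dense subspace of $C([2\delta,T])$.
\end{lemma}

\noindent\textit{Proof:} If a signed measure $\nu$ on $[2\delta,T]$ annihilates them, then
\[
r^{2H}\nu([2\delta,T])=\sum_{n\ge1}\binom{2H}{n}(-r)^n\int t^{2H-n}\,\nu(\d t),\qquad0<r\le\delta/2 .
\]
Since $2H$ is not an integer, both sides vanish, and no binomial coefficient is zero. Thus $t^{2H-1}\nu(\d t)$ annihilates all polynomials in $1/t$, and $\nu=0$. $\Box$

\subsection{Girsanov Transformations}

For $a\in L^2$ let
\[
S_a(\omega_1,\omega_2)=\Big(\omega_1,\ \omega_2+\int_0^\cdot a(r)\,\d r\Big),\qquad
\mathcal E(a)=\exp\Big(\int_0^Ta\,\d W^0-\frac12|a|^2\Big).
\]
The Cameron--Martin formula reads $\E[F\circ S_a]=\E[F\mathcal E(a)]$. By the Cauchy--Schwarz inequality it follows that, for $a$ in a bounded set and $p\ge1$,
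\begin{equation}\label{eq:CM}
\|F\circ S_a\|_p\le C\|F\|_{2p},\qquad\big|\E[F\circ S_a]-\E[F]\big|\le C|a|\,\|F\|_2 .
\end{equation}
Moreover, for every $F\in L^4(\Omega)$,
\begin{equation}\label{eq:UC}
a\mapsto F\circ S_a\in L^2(\Omega)\ \text{ is uniformly continuous on bounded sets.}
\end{equation}
This is clear for Lipschitz functions of finitely many coordinates, and it extends by density and (\ref{eq:CM}).

As in \cite{BJ}, we put $\T_t=S_{h_t}$, $\A_t=S_{-h_t}$ and $\kappa_t=\mathcal E(h_t)$. We abbreviate
\[
k_t=\kappa_t\circ\T_t=\exp\big(\sigma B^H(t)+\tfrac12\sigma^2t^{2H}\big),
\]
and we add a superscript $\pi$ when needed. For integrable $F$ we have
\begin{equation}\label{eq:iso}
\E[\kappa_t\,F\circ\A_t]=\E[F],\qquad\|\kappa_t\,F\circ\A_t\|_1=\|F\|_1 .
\end{equation}

\section{The Replica Problem and the Limit of the Value}

\subsection{The Stochastic Control Problem}

Let $U$ be a nonempty Borel subset of a Euclidean space. An admissible control is an $\mathbb H$-progressive $U$-valued process $u$ such that $t\mapsto\|u(t)\|_p$ is essentially bounded for every $p<\infty$. All controls below are obtained by shifting and by pasting finitely many admissible controls, so they are admissible. We work under the following hypotheses.
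\medskip

\textbf{(H1)} The functions $b,\beta,f:[0,T]\times\R\times U\to\R$ are Borel and bounded, and they are Lipschitz in $x$, uniformly in $(t,u)$.
\medskip

\textbf{(H2)} $\mu$ is a probability measure on $(0,T]$, and $\Psi:L^1(\mu)\to\R$ is Lipschitz.
\medskip

We denote the norm of $L^1(\mu)$ by $\|\cdot\|_\mu$. To a control $u$ we associate the \emph{transformed control} $v(t)=u(t)\circ\T_t$. For each $\pi$, this is a bijection of the set of admissible controls. Let $\zeta=\zeta^{\pi,v}$ solve the It\^o equation with Lipschitz coefficients
\begin{equation}\label{eq:zeta}
\d\zeta(t)=k_t^{-1}\beta(t,k_t\zeta(t),v(t))\,\d W(t)+k_t^{-1}b(t,k_t\zeta(t),v(t))\,\d t,\qquad\zeta(0)=x_0,
\end{equation}
and put
\begin{equation}\label{eq:X}
X^u(t)=\kappa_t\,\zeta(t)\circ\A_t .
\end{equation}
By Theorem 3.1 of \cite{BJ}, for $H<1/2$ and under the smoothness assumptions made there, (\ref{eq:X}) is the unique adapted square integrable solution of (\ref{eq:state}) in the extended divergence sense. We take (\ref{eq:X}) as the definition of the state for all $\pi\in\Pi$.

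\begin{remark}\label{rem:state}
1. Let $F=\mathcal E(a)\exp(\int_0^Tc\,\d W-\frac12|c|^2)$, where $a,c\in L^2$ and $t\mapsto\langle a,h_t\rangle$ is absolutely continuous. From (\ref{eq:iso}) we get $\E[FX^u(t)]=e^{\langle a,h_t\rangle}\E[F\zeta(t)]$, and then
\[
\d\,\E[FX^u(t)]=\E[FX^u(t)]\,\d\langle a,h_t\rangle+\E\big[F\,(b+c(t)\beta)(t,X^u(t),u(t))\big]\d t .
\]
This is equation (\ref{eq:state}) in the divergence sense, tested against $F$. It holds for every $H$.

2. Let $\pi\in\Pi_0$. Then $h_t=\sigma I_{[0,t]}$, so that $\zeta(t)\circ\A_t=\zeta(t)\circ\A_T$. This process solves (\ref{eq:zeta}) with $(\kappa,u)$ in place of $(k,v)$. By the product rule, $X^u$ is the continuous solution of the It\^o equation
\begin{equation}\label{eq:ito}
\d X=\sigma X\,\d W^0+\beta(t,X,u)\,\d W+b(t,X,u)\,\d t .
\end{equation}
\end{remark}

The process (\ref{eq:X}) is jointly measurable, and its moments are bounded in $t$ (Lemma \ref{lem:stab} below). It therefore defines a random element of $L^1(\mu)$, and $J$ and $V(\pi)$ in (\ref{eq:cost}) are well defined. By (\ref{eq:iso}), the expected running cost is
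\begin{equation}\label{eq:run}
\RR(u):=\E\int_0^Tf(t,X^u(t),u(t))\,\d t=\E\int_0^Tk_t^{-1}f(t,k_t\zeta(t),v(t))\,\d t=:\RR_\pi[v].
\end{equation}

\subsection{Main Results}

\begin{definition}
A replica system consists of a finite abelian group $G$, a deterministic Borel map $\gamma:(0,T]\to G$, and admissible controls $u^g$, $g\in G$. With $X^g=X^{u^g}$, its observed paths and its cost are
\[
Z^g(t)=X^{g+\gamma(t)}(t),\qquad
\Jb=\frac1{|G|}\sum_{g\in G}\Big(\E[\Psi(Z^g)]+\RR(u^g)\Big).
\]
The infimum of $\Jb$ over all replica systems is denoted by $\Vb(\pi)$.
\end{definition}

All replicas start from $x_0$ and are driven by the same noises. The trivial group gives $\Vb\le V$. For $\pi\in\Pi_0$, the definition involves only the It\^o equation (\ref{eq:ito}).

We need three lemmas, whose proofs are in the Appendix. The first contains estimates which are uniform in the control.

\begin{lemma}\label{lem:stab}
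Assume \textbf{(H1)}. Let $\pi,\pi'$ lie in a compact set $\Gamma\subset\Pi$, and put $\Delta=\sup_t|h_t^\pi-h_t^{\pi'}|$. The following estimates hold with constants independent of $\pi,\pi'$, of the times and of the controls.

(a) For $p\ge2$, $\|\zeta(t)\|_p+\|X^u(t)\|_p\le C_p$ and $\|\zeta(t)-\zeta(s)\|_p\le C_p|t-s|^{1/2}$.

(b) For $a\in L^2$ with $|a|\le1$,
\[
\|\kappa^\pi_t-\kappa_t^{\pi'}\circ S_a\|_2+\|\zeta^{\pi,v\circ S_a}(t)-\zeta^{\pi',v}(t)\circ S_a\|_2+\big|\RR_\pi[v\circ S_a]-\RR_{\pi'}[v]\big|\le C(\Delta+|a|).
\]

(c) If $v=\tilde v$ on $(\delta,T]$, then $\|\zeta^{\pi,v}(t)-\zeta^{\pi,\tilde v}(t)\|_2+|\RR_\pi[v]-\RR_\pi[\tilde v]|\le C\sqrt\delta$.
\end{lemma}

The second lemma explains where the replicas come from. From the initial piece of the fractional noise, the controller can read a random label on which $\A_t$ acts almost as the translation by $\gamma(t)$.

\begin{lemma}\label{lem:label}
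Let $\pi\notin\Pi_0$ and $0<2\delta<T$. Let $G$ be a finite abelian group and $\gamma:(0,T]\to G$ a Borel map. There exist $\mathcal H_\delta$-measurable $G$-valued random variables $\theta_n$ such that, as $n\to\infty$,
\begin{gather}
\E\big[FI_{\{\theta_n=g\}}\big]\to\E[F]/|G|\qquad\text{for all }F\in L^1(\Omega),\ g\in G,\label{eq:mix}\\
\PP\big(\theta_n\circ\A_t\ne\theta_n+\gamma(t)\big)\to0\qquad\text{for $\mu$-a.e. }t\in[2\delta,T].\label{eq:equiv}
\end{gather}
\end{lemma}

The third lemma goes in the opposite direction: a small change of the shifts can be imitated by a finite group. The group will depend on the controls, but the required closeness of $\pi$ and $\pi'$ does not. The construction uses large boxes, in the manner of F{\o}lner sets.

\begin{lemma}\label{lem:box}
Let $\Gamma\subset\Pi$ be compact, $\eta\in(0,1)$, and $\delta=T/n$ for an integer $n\ge3$. For $t\in(0,T]$ put
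\[
s(t)=(\lceil t/\delta\rceil-2)^+\delta,\qquad d_t=(h^\pi_t-h^{\pi'}_t)I_{[0,s(t)]}.
\]
If $\pi,\pi'\in\Gamma$ are close enough, depending only on $\Gamma,\eta,\delta$, then $\Delta\le\eta$ and the following holds. For every $\ep>0$ there exist a finite abelian group $G'$, a Borel map $\gamma':(0,T]\to G'$ and a map $\iota:G'\to L^2$ with $|\iota(\cdot)|\le\eta$, such that for each $t$ the inequality
\begin{equation}\label{eq:good}
\big|\iota(y+\gamma'(t))-\iota(y)-d_t\big|\le\ep
\end{equation}
is satisfied by at least $(1-\eta)|G'|$ elements $y\in G'$.
\end{lemma}

These lemmas lead to our main theorem, which is also proved in the Appendix.

\begin{theorem}\label{thm:main}
Let \textbf{(H1)} and \textbf{(H2)} hold. Then $V=\Vb$ on $\Pi\setminus\Pi_0$, and $\Vb$ is continuous on the whole of $\Pi$. In particular, $V$ is continuous on $\Pi\setminus\Pi_0$, and for every $\pi_0\in\Pi_0$,
\[
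\lim_{\pi\to\pi_0,\ \pi\notin\Pi_0}V(\pi)=\Vb(\pi_0)\le V(\pi_0).
\]
\end{theorem}

\begin{remark}
For a fixed transformed control $v$ the cost is continuous in $\pi$, by Lemma \ref{lem:stab}, (\ref{eq:UC}) and (\ref{eq:iso}). Hence, in the above limit, every fixed transformed control misses the optimum by at least $V(\pi_0)-\Vb(\pi_0)$.
\end{remark}

\section{Comparison with the Classical Case and Conclusion}

For each $t$, the family $(Z^g(t))_g$ is a permutation of $(X^g(t))_g$. So for a terminal cost, $\Jb$ is the average of the $J(u^g)$, and $\Vb=V$. The value of the problem of \cite{BJ}, with constant $\sigma$, is therefore continuous on $\Pi$.

Let us next prove (\ref{eq:example}). Since $\E[k_r^{-1}]=1$, we have $\E|X^u(t)|=\E|\zeta(t)|\le t$, which gives the upper bound. The constant controls $\pm1$ produce states $\pm Y$, with $Y\ge0$ and $\E[Y(t)]=t$. Use them as two replicas, with $\gamma(s)\ne\gamma(t)$. Then $\E|Z^g(t)-Z^g(s)|=t+s$, and Theorem \ref{thm:main} with $\Psi(x)=-|x(t)-x(s)|$ and $f=0$ gives (\ref{eq:example}). On $\Pi_0$, in contrast, variation of constants in (\ref{eq:ito}) yields
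\[
\E|X^u(t)-X^u(s)|\le t-s+s\,\E|\kappa_t/\kappa_s-1|<t+s .
\]

The general criterion uses the order structure of the paths. Recall that $\Psi$ is \emph{submodular} if
\[
\Psi(x\vee y)+\Psi(x\wedge y)\le\Psi(x)+\Psi(y),\qquad x,y\in L^1(\mu).
\]
For $\Psi(x)=\Phi(x(t_1),\dots,x(t_n))$ with $\Phi\in C^2$, this means that $\partial_i\partial_j\Phi\le0$ for $i\ne j$.

\begin{theorem}\label{thm:sub}
Let \textbf{(H2)} hold.

(i) Suppose that $\Psi$ is submodular and that \textbf{(H1)} holds. If $\beta$ does not depend on $u$, or if $\mu$ is carried by at most two points, then $V=\Vb$ on $\Pi$. In particular, $V$ is continuous on $\Pi$.

(ii) Suppose that $\Psi$ is not submodular. Let $\pi_0\in\Pi_0$, $x_0\in\R$, $U=\{0,1\}$ and $\beta=0$. There exist $b$ and $f$, smooth in $x$ and satisfying \textbf{(H1)}, such that $\Vb(\pi_0)<V(\pi_0)$.

(iii) There exist a submodular $\Psi$ depending on three dates and a system satisfying \textbf{(H1)}, with controlled $\beta$, such that $\Vb(0,H)<V(0,H)$ for all $H$.
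\end{theorem}

The proof is given in the Appendix. We now compute the limit in two cases. The first is that of time averages. Let $q:[0,T]\times\R\to\R^m$ be Borel and uniformly Lipschitz in $x$, with $q(\cdot,0)$ bounded. Let $\phi:\R^m\to\R$ be Lipschitz. We put
\begin{equation}\label{eq:asian}
\Psi(x)=\phi\Big(\int_0^Tq(t,x(t))\,\d t\Big),\qquad A^u=\int_0^Tq(t,X^u(t))\,\d t .
\end{equation}

\begin{corollary}\label{cor:mf}
Let \textbf{(H1)} hold and let $\Psi$ be given by (\ref{eq:asian}).

(i) If $\phi$ is convex, or if $\pi\notin\Pi_0$, then
\begin{equation}\label{eq:mf}
\Vb(\pi)=\inf_{N\ge1}\ \inf_{u^1,\dots,u^N}\left\{\E\Big[\phi\Big(\frac1N\sum_{i=1}^NA^{u^i}\Big)\Big]+\frac1N\sum_{i=1}^N\RR(u^i)\right\}.
\end{equation}

(ii) Let $\pi\notin\Pi_0$ and $\phi\in C^1$. Every optimal control $u^*$ is a global minimizer of the linearized cost $u\mapsto\E[\nabla\phi(A^{u^*})\cdot A^u]+\RR(u)$. If $\phi$ is convex, this condition is also sufficient for optimality.
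\end{corollary}

\noindent\textit{Proof:} (i) Take $G=\Z/N\Z$ and $\gamma_n(t)=\lfloor nt\rfloor$ modulo $N$. Each indicator $I_{\{\gamma_n=g\}}$ tends to $1/N$ in the weak* topology of $L^\infty([0,T])$. Hence $\int_0^T q(t,Z^g(t))\,\d t\to N^{-1}\sum_iA^{u^i}$ almost surely, and in $L^1(\Omega)$ by domination. This proves the inequality $\le$ in (\ref{eq:mf}) for all $\phi$ and $\pi$.

If $\pi\notin\Pi_0$, the choice $N=1$ and Theorem \ref{thm:main} give the reverse inequality. If $\phi$ is convex, it follows from Jensen's inequality, because every replica system satisfies $\sum_g\int_0^T q(t,Z^g(t))\,\d t=\sum_gA^{u^g}$.

(ii) Insert $N-1$ copies of $u^*$ and one copy of $u$ in (\ref{eq:mf}). Since $\Vb(\pi)=J(u^*)$, we obtain
\[
N\,\E\Big[\phi\Big(A^{u^*}+\frac{A^u-A^{u^*}}N\Big)-\phi(A^{u^*})\Big]+\RR(u)-\RR(u^*)\ge0,
\]
and we let $N\to\infty$. The converse follows from the gradient inequality for convex functions. $\Box$
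\medskip

For convex $\phi$, the limit of our one-particle problem is thus a mean-field problem for a population with common noise.

In the second case we take $U=[0,1]$, $x_0=0$, $b(t,x,u)=uI_{[0,1]}(t)$ and $\beta=f=0$. The cost is $\Psi(x)=\Phi(x(t_0),\dots,x(t_m))$, where $1\le t_0<\dots<t_m\le T$ and $\Phi$ is Lipschitz. The classical value is $V(0,H)=\min_{z\in[0,1]}\Phi(z,\dots,z)$. Let $e_1,\dots,e_m$ be the standard basis of $\Z^m$.

\begin{corollary}\label{cor:lattice}
For this system and every $H\ne1/2$,
\begin{equation}\label{eq:ground}
\lim_{\sigma\to0,\ \sigma\ne0}V(\sigma,H)=\inf_{N\ge1}\ \min_{z:(\Z/N\Z)^m\to[0,1]}\ \frac1{N^m}\sum_y\Phi(z_y,z_{y+e_1},\dots,z_{y+e_m}).
\end{equation}
Let $m=2$, and let $\Phi$ be the distance, in the maximum norm, to a nonempty finite set $Q$ of rational points of $[0,1]^3$. No algorithm decides from $Q$ whether the limit is zero.
\end{corollary}

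\noindent\textit{Proof:} For $\sigma=0$, the state $X^g$ equals a constant $z_g\in[0,1]$ after time $1$, and every deterministic constant can be reached. The choice $G=(\Z/N\Z)^m$, $\gamma(t_0)=0$, $\gamma(t_i)=e_i$ shows that $\Vb(0,H)$ is at most the right-hand side.

Conversely, given a replica system, let $N=|G|$, and define a homomorphism $\rho:(\Z/N\Z)^m\to G$ by $\rho(e_i)=\gamma(t_i)-\gamma(t_0)$. For each $\omega$, the quantity $|G|^{-1}\sum_g\Psi(Z^g)$ is the average over $g$ of the normalized sums in (\ref{eq:ground}) for the configurations $y\mapsto z_{g+\rho(y)}$. With Theorem \ref{thm:main}, this proves (\ref{eq:ground}).

By Berger's theorem \cite{Be}, no algorithm decides whether a finite set of Wang tiles admits a tiling of the plane. Number the tiles $1,\dots,l$. Let $Q$ consist of the points $(i,j,j')/l$ such that tile $j$ fits to the right of tile $i$ and tile $j'$ fits above tile $i$. If $Q$ is empty there is no tiling, so we assume that it is not.

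If a tiling exists, we repeat one of its $N\times N$ squares periodically. This shows that the limit is at most $2/N$ for every $N$, hence zero. Otherwise, by compactness, some $n\times n$ square cannot be tiled. Every $n\times n$ block of every configuration then contains a site at which $\Phi\ge1/(2l)$, for otherwise rounding would tile the block. Averaging over the blocks, we see that the limit is at least $1/(2ln^2)$. $\Box$
\medskip

To conclude, for path-dependent costs the system (\ref{eq:state}) contains the classical problem as a special case, but it is a perturbation of the replica problem. The limit (\ref{eq:ground}) is the ground-state energy of an $m$-dimensional lattice model, although the state is scalar. We have not characterized the costs which always give the classical limit when $\beta$ is controlled and at least three dates are involved. Time-dependent $\sigma$, and costs which are continuous only in the uniform norm, are not treated either.

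\section{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:stab}:} The moments of $k_t^{\pm1}$ and $\kappa_t$ are bounded on $\Gamma\times[0,T]$, and the coefficients of (\ref{eq:zeta}) are bounded by $Ck_t^{-1}$. So (a) follows from the Burkholder--Davis--Gundy inequality, H\"older's inequality and (\ref{eq:CM}).

The map $S_a$ preserves the filtration and the null sets, and it fixes $W$. It therefore commutes with It\^o integration with respect to $W$. Hence $\zeta^{\pi',v}\circ S_a$ solves (\ref{eq:zeta}) with the control $v\circ S_a$ and with $k$ replaced by
\[
\tilde k_t=k_t^{\pi'}\circ S_a=k^{\pi'}_t\exp\langle h^{\pi'}_t,a\rangle .
\]
The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ gives $\|(k^\pi_t)^{\pm1}-\tilde k_t^{\pm1}\|_p\le C_p(\Delta+|a|)$, and likewise for $\kappa$. For $\varphi=b,\beta,f$ we have
\[
\big|k^{-1}\varphi(t,kz,v)-\tilde k^{-1}\varphi(t,\tilde k\tilde z,v)\big|\le C\big(|z-\tilde z|+|k^{-1}-\tilde k^{-1}|+|z|\,|k-\tilde k|/\tilde k\big).
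\]
The It\^o isometry, (a) and Gronwall's lemma now give the bound on $\zeta$ in (b). The bound on $\RR$ follows from the same inequality and from the second estimate in (\ref{eq:CM}), applied to the last integral in (\ref{eq:run}).

In (c), the two solutions differ by at most $C\sqrt\delta$ in $L^2(\Omega)$ up to time $\delta$, by (a). Afterwards they solve the same Lipschitz equation, and the claim follows from Gronwall's lemma and (\ref{eq:run}). $\Box$
\bigskip

\noindent\textit{Proof of Lemma \ref{lem:label}:} Write $G=\prod_{j=1}^m\Z/N_j\Z$, and let $\gamma_j(t)\in\{0,\dots,N_j-1\}$ represent the coordinates of $\gamma(t)$. Fix $\delta/2=r_0<r_1<\dots<r_m\le\delta$. Since $\sigma\ne0$ and continuous functions are dense in $L^1(\mu)$, Lemma \ref{lem:runge} provides random variables
\[
\ell_{n,j}=nB^H(r_j)+\big(\text{a finite linear combination of the }B^H(r),\ r\le\delta/2\big)
\]
for which the errors $\ep_{n,j}(t)=-\sigma\E[\ell_{n,j}B^H(t)]-\gamma_j(t)$ satisfy $\int_{[2\delta,T]}|\ep_{n,j}|\,\d\mu\le2^{-n}$. In particular, $\ep_{n,j}\to0$ $\mu$-a.e. on $[2\delta,T]$. As $B^H(r)\circ\A_t=B^H(r)-\sigma R_H(r,t)$, we have
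\begin{equation}\label{eq:ell}
\ell_{n,j}\circ\A_t=\ell_{n,j}+\gamma_j(t)+\ep_{n,j}(t).
\end{equation}

Let $\ell_n=(\ell_{n,j})_j$ and $\xi\in\R^m\setminus\{0\}$, and let $j$ be the largest index with $\xi_j\ne0$. On $(r_{j-1},r_j)$, the kernel of the Wiener integral $\xi\cdot\ell_n$ equals $n\xi_jK_H(r_j,\cdot)$. Since $K_H(t,r)\sim c_H(t-r)^{H-1/2}$ as $r\uparrow t$, it follows that $\|\xi\cdot\ell_n\|_2\to\infty$. For every $Y$ in the first chaos of $(W,W^0)$ we get
\[
\E\big[e^{iY}e^{i\xi\cdot\ell_n}\big]=\exp\big(-\tfrac12\|Y+\xi\cdot\ell_n\|_2^2\big)\to0 .
\]
The variables $e^{iY}$ span a dense subspace of $L^1(\Omega)$, so $\E[Fe^{i\xi\cdot\ell_n}]\to0$ for every integrable $F$. By Weyl's criterion, under any probability $F\cdot\PP$ the law of $\ell_n$ on the torus $\prod_j\R/N_j\Z$ converges to the uniform law.

Let $\theta_n=(\lfloor\ell_{n,j}\rfloor\bmod N_j)_j$. Then (\ref{eq:mix}) holds. By (\ref{eq:ell}), the event in (\ref{eq:equiv}) forces $\mathrm{dist}(\ell_{n,j},\Z)\le|\ep_{n,j}(t)|$ for some $j$. If these errors tend to zero, then so does the probability of this event, because the limit law is uniform. $\Box$
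\bigskip

\noindent\textit{Proof of Lemma \ref{lem:box}:} We have $d_t=0$ for $t\le2\delta$. Let $1\le j\le n-2$. By Lemma \ref{lem:kernel}, the restriction of $t\mapsto d_t$ to $((j+1)\delta,(j+2)\delta]$ extends holomorphically to a neighbourhood of the closed disc with centre $(j+2)\delta$ and radius $3\delta/2$. Let $\rho$ be the maximum of $\Delta$ and of the norms of these extensions on their discs. By the same lemma, $\rho\to0$ as $|\pi-\pi'|\to0$ in $\Gamma$. Cauchy's estimates give, on the $j$th interval,
\[
d_t=\sum_{l\ge0}\Big(\frac{t-(j+2)\delta}{\delta}\Big)^la_{j,l},\qquad|a_{j,l}|\le\rho\,(2/3)^l,
\]
with real $a_{j,l}\in L^2$. Enumerating the pairs $(j,l)$, we obtain on all of $(0,T]$ a representation
\[
d_t=\sum_{i\ge1}c_i(t)a_i,\qquad|c_i(t)|\le1,\qquad|a_i|\le\rho w_i^2 .
\]
Here the $c_i$ are Borel, and the weights $w_i=(2/3)^{l/2}$ have a finite sum $A$ which depends only on $n$.

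Put $L_i=\lceil A/(\eta w_i)\rceil\le2A/(\eta w_i)$. We take $\pi,\pi'$ so close that $\rho\le\eta$ and $2A^2\rho\le\eta^2$. Then
\begin{equation}\label{eq:L}
\sum_i1/L_i\le\eta,\qquad\sum_iL_i|a_i|\le2A^2\rho/\eta\le\eta .
\end{equation}
For an integer $N\ge1$ define
\[
G'=\prod_{i\le N}\Z/(NL_i\Z),\qquad\gamma'(t)=\big(\lfloor Nc_i(t)\rfloor\big)_{i\le N},\qquad\iota(y)=\frac1N\sum_{i\le N}y_ia_i,
\]
where $y_i$ is represented in $\{0,\dots,NL_i-1\}$. By (\ref{eq:L}), $|\iota(y)|\le\eta$.

Fix $t$. The proportion of those $y$ for which $y_i+\lfloor Nc_i(t)\rfloor$ leaves $\{0,\dots,NL_i-1\}$ is at most $1/L_i$. So for a proportion at least $1-\eta$ of the elements $y$, this happens for no $i$. For such $y$, the left-hand side of (\ref{eq:good}) is at most
\[
\frac1N\sum_{i\le N}|a_i|+\sum_{i>N}|a_i|,
\]
which is less than $\ep$ for large $N$. $\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{thm:main}:} We treat the two assertions in turn.

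\textbf{Step 1}: We show that $V(\pi)\le\Vb(\pi)$ for $\pi\notin\Pi_0$. Consider a replica system with cost $\Jb$ and transformed controls $v^g$. Fix $u_0\in U$ and $0<2\delta<T$, and replace every $v^g$ by $u_0$ on $[0,\delta]$. By Lemma \ref{lem:stab}(c) and (\ref{eq:iso}), the new cost is at most $\Jb+C\sqrt\delta$. We keep the notation $v^g,\zeta^g,X^g,Z^g$ for the modified system.

Take $\theta_n$ from Lemma \ref{lem:label} and put $v_n=v^{\theta_n}$. This control equals $u_0$ on $[0,\delta]$, and $\theta_n$ is $\mathcal H_\delta$-measurable, so $v_n$ is admissible. Let $u_n$ be the control whose transform is $v_n$. The locality of the It\^o integral gives $\zeta^{\pi,v_n}=\sum_gI_{\{\theta_n=g\}}\zeta^g$. By (\ref{eq:X}),
\[
X^{u_n}(t)=\sum_gI_{\{\theta_n\circ\A_t=g\}}X^g(t).
\]
Thus $X^{u_n}(t)=Z^{\theta_n}(t)$ outside the event in (\ref{eq:equiv}). From the Cauchy--Schwarz inequality and Lemma \ref{lem:stab}(a) we obtain
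\[
\limsup_{n\to\infty}\E\|X^{u_n}-Z^{\theta_n}\|_\mu\le C|G|\,\mu((0,2\delta)).
\]
On the other hand, (\ref{eq:mix}) and (\ref{eq:run}) give
\[
\E[\Psi(Z^{\theta_n})]+\RR_\pi[v_n]\to\frac1{|G|}\sum_g\big(\E[\Psi(Z^g)]+\RR_\pi[v^g]\big).
\]
Consequently $V(\pi)\le\Jb+C\sqrt\delta+C|G|\mu((0,2\delta))$. We let $\delta\to0$ and take the infimum over the replica systems.
\medskip

\textbf{Step 2}: We show that $\Vb$ is uniformly continuous on every compact set $\Gamma\subset\Pi$. Let $\eta,\delta,\pi,\pi'$ be as in Lemma \ref{lem:box}. In this step, $C$ depends only on $\Gamma$ and on the data of the problem.

Consider a replica system $(G,\gamma)$ for the parameter $\pi'$, with transformed controls $v^g$, observed paths $Z^g$ and cost $\Jb$. Given $\ep>0$, take $G',\gamma',\iota$ from Lemma \ref{lem:box}. We define a replica system for the parameter $\pi$ by the group $G\times G'$, the map $(\gamma,\gamma')$ and the transformed controls
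\[
v^{g,y}=v^g\circ S_{\iota(y)} .
\]
Let $Z^{g,y}$ be its observed paths. We compare $Z^{g,y}$ with $Z^g\circ S_{\iota(y)}$.

Fix $g,y,t$, and write $a=\iota(y)$, $a^+=\iota(y+\gamma'(t))$, $v=v^{g+\gamma(t)}$ and $s=s(t)$. By (\ref{eq:X}),
\[
Z^{g,y}(t)=\kappa_t^\pi\ \zeta^{\pi,v\circ S_{a^+}}(t)\circ S_{-h^\pi_t},\qquad
Z^g(t)\circ S_a=(\kappa^{\pi'}_t\circ S_a)\ \zeta^{\pi',v}(t)\circ S_{a-h_t^{\pi'}} .
\]
Let $F=\zeta^{\pi',v}(s)$. Since $t-s\le2\delta$, Lemma \ref{lem:stab}(a), (b) and the relations (\ref{eq:CM}), (\ref{eq:iso}) give
\[
\big\|Z^{g,y}(t)-\kappa^\pi_t\,F\circ S_{a^+-h_t^\pi}\big\|_1+\big\|Z^g(t)\circ S_a-\kappa^\pi_t\,F\circ S_{a-h_t^{\pi'}}\big\|_1\le C(\eta+\sqrt\delta).
\]
The variable $F$ is $\mathcal H_s$-measurable, so only the restriction of a shift to $[0,s]$ acts on it. Hence
\[
F\circ S_{a-h_t^{\pi'}}=F\circ S_{a+d_t-h_t^\pi}.
\]
As $g$ and $t$ vary, $F$ runs through a finite set which does not depend on $\ep$. By (\ref{eq:UC}) we can therefore choose $\ep$ so small that
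\[
\big\|F\circ S_{a^+-h^\pi_t}-F\circ S_{a+d_t-h^\pi_t}\big\|_2\le\eta
\]
whenever $(y,t)$ satisfies (\ref{eq:good}). For each $t$, the remaining $y$ form a proportion at most $\eta$, and for them we use the moment bounds. Integrating in $t$, we arrive at
\[
\frac1{|G'|}\sum_y\E\big\|Z^{g,y}-Z^g\circ S_{\iota(y)}\big\|_\mu\le C(\eta+\sqrt\delta).
\]
Finally, $\|\Psi(Z^g)\|_2\le C$, so that (\ref{eq:CM}) and Lemma \ref{lem:stab}(b) yield
\[
\big|\E[\Psi(Z^g)\circ S_{\iota(y)}]-\E[\Psi(Z^g)]\big|+\big|\RR_\pi[v^{g,y}]-\RR_{\pi'}[v^g]\big|\le C\eta .
\]
The cost of the new system is thus at most $\Jb+C(\eta+\sqrt\delta)$. Hence $\Vb(\pi)\le\Vb(\pi')+C(\eta+\sqrt\delta)$. The roles of $\pi$ and $\pi'$ can be exchanged, and $\eta,\delta$ can be taken arbitrarily small. $\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{thm:sub} (i):} By Theorem \ref{thm:main}, it suffices to prove $V\le\Vb$ on $\Pi_0$, where the states solve (\ref{eq:ito}). Fix a replica system and put $N=|G|$. We construct $N$ admissible controls which have the same total running cost as the $u^g$, and whose states $\tilde X^i$ satisfy
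\begin{equation}\label{eq:uncross}
\sum_i\Psi(\tilde X^i)\le\sum_g\Psi(Z^g)\quad\text{a.s.}
\end{equation}
This implies $V\le\Jb$.
\medskip

\textbf{Case 1}: $\beta$ does not depend on $u$. We combine the rearrangement inequality of Lorentz \cite{Lo} with the lattice property of scalar controlled trajectories, which is used for mean-field games by Dianetti \textit{et al.} \cite{DFFN}.

Let $X,X'$ be the states of two controls $u,u'$, and let $D=X-X'$. Since $\d\langle D\rangle\le CD^2\d t$, the local time of $D$ at zero vanishes (\cite{RY}, Chapter IX, Lemma 3.3). Tanaka's formula gives $\d D^+=I_{\{D>0\}}\d D$. Therefore $X\vee X'=X'+D^+$ is the state of the control which equals $u$ on $\{D>0\}$ and $u'$ elsewhere. Likewise, $X\wedge X'=X-D^+$ is the state of the complementary control. The sum of the two running costs is unchanged.

A fixed finite sequence of operations $(x,x')\mapsto(x\wedge x',x\vee x')$ sorts any $N$ numbers. Applied to $(X^g)$, it shows that the pointwise order statistics $\tilde X^1\le\dots\le\tilde X^N$ are states, with the same total running cost. Applied to $(Z^g)$, it produces the same order statistics. By submodularity, no operation increases the sum of the values of $\Psi$. This proves (\ref{eq:uncross}).
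\medskip

\textbf{Case 2}: $\Psi(x)=\Phi(x(t_1),x(t_2))$ with $t_1<t_2$. (For a single date we can take $\tilde X^g=X^g$.) Local times may now appear, so we allow only finitely many exchanges.

Let $y_1\le\dots\le y_N$ be the values $X^g(t_1)$. Let $\alpha(g)$ be the rank of $X^g(t_1)$, with ties broken by a fixed order, and put $\lambda(g)=\alpha(g+\gamma(t_1)-\gamma(t_2))$. Then
\[
\sum_g\Psi(Z^g)=\sum_g\Phi(y_{\lambda(g)},X^g(t_2)).
\]
We keep $\lambda$ fixed and let the bijection $\alpha$ evolve on $[t_1,t_2]$. Call $(g,g')$ an \emph{inversion} if $\alpha(g)<\alpha(g')$ and $\lambda(g)>\lambda(g')$. As soon as $X^g(t)=X^{g'}(t)$ for an inversion $(g,g')$, we exchange $\alpha(g)$ and $\alpha(g')$. If there are several such inversions, we treat the first one in a fixed order and repeat. Every exchange lowers the number of inversions, so there are at most $N^2$ exchanges, and they occur at stopping times.

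We claim that $X^g(t)\le X^{g'}(t)$ for every inversion $(g,g')$ present at time $t$. This is true at $t_1$, and it persists between exchanges by continuity. An inversion created by exchanging $g$ and $g'$ has the form $(g',g'')$ or $(g'',g)$, where $\alpha(g)<\alpha(g'')<\alpha(g')$ before the exchange. In the first case $(g,g'')$ was an inversion, and in the second case $(g'',g')$ was one. As $X^g(t)=X^{g'}(t)$, the claim is preserved.

Let $\tilde X^g$ follow $X^g$ up to $t_1$. Afterwards, let it follow the replica which currently holds the initial rank of $g$. It changes replica only where two states meet, so it is the state of the correspondingly pasted control. The total running cost is unchanged, and with the final $\alpha$ we have
\[
\sum_g\Psi(\tilde X^g)=\sum_g\Phi(y_{\alpha(g)},X^g(t_2)).
\]
If $\alpha\ne\lambda$, there is an inversion with $\alpha(g')=\alpha(g)+1$. Exchanging these two ranks removes this inversion and creates no other. By the claim and by submodularity, it does not decrease the last sum. After finitely many such steps we reach $\lambda$, which proves (\ref{eq:uncross}). $\Box$
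\bigskip

\noindent\textit{Proof of Theorem \ref{thm:sub} (ii):} We build a system in which the classical controller must choose between two curves, while replicas can jump between them.

\textbf{Step 1}: Let $x,y$ violate submodularity, and let $\gamma=I_{\{x>y\}}$, with values in $\Z/2\Z$. For two functions $c_0,c_1$ put $z_i(t)=c_{i+\gamma(t)}(t)$. The choice $c_0=x\wedge y$, $c_1=x\vee y$ gives $z_0=x$, $z_1=y$. By approximation in $L^1(\mu)$, we find smooth functions $c_0<c_1$ on $[0,T]$ such that
\[
D:=\tfrac12\big(\Psi(c_0)+\Psi(c_1)-\Psi(z_0)-\Psi(z_1)\big)>0 .
\]
Let $\eta\in(0,1)$ satisfy $8\eta<\min(c_1-c_0)$, let $0<\tau<T/3$, and let $\Lambda,M\ge1$. Choose a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-2\eta,2\eta]$ and is positive exactly on $(-4\eta,4\eta)$. Writing $\xi_i=x-c_i(t)$, we define
\begin{align*}
b(t,x,u)&=-M\tanh(\xi_u)\,I_{[0,\tau]}(t)-M\sum_{i=0,1}\xi_i\chi(\xi_i)\,I_{(\tau,T]}(t),\\
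f(t,x,u)&=\frac\Lambda\tau\Big(1-\sum_{i=0,1}\chi(4\xi_i)\Big)I_{(\tau,2\tau]}(t)-\frac1\tau\sum_{i=0,1}\Psi(c_i)\chi(\xi_i)\,I_{(2\tau,3\tau]}(t).
\end{align*}
Below, $C$ does not depend on $\eta,\tau,\Lambda,M$ or on the control. The symbol $o(1)$ refers to $M\to\infty$ with $\eta,\tau,\Lambda$ fixed, uniformly in the control.
\medskip

\textbf{Step 2}: We have $xb(t,x,u)\le0$ for $|x|\ge R:=4+\max_{i,t}|c_i(t)|$. It\^o's formula for $((|X|-R)^+)^8$ gives $\sup_t\|X(t)\|_8\le C$. Let $K$ be the larger of the $\frac14$-H\"older seminorms of the two processes $\sigma\int_0^\cdot X\,\d W^0-c_i$. By Kolmogorov's criterion, $\E[K]\le C$.

We claim that, outside an event of probability $o(1)$, the following hold for $i=0,1$.
\begin{itemize}
\item[(A)] If $|X(t_0)-c_i(t_0)|\le\eta$ for some $t_0\ge\tau$, then $|X-c_i|<2\eta$ on $[t_0,T]$.
\item[(B)] If $u\equiv i$, then $|X-c_i|<\eta/2$ on $[\tau,T]$.
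\end{itemize}
Take $r=\eta$ for (A) and $r=\eta/4$ for (B). In the zone $r\le|X-c_i|\le2r$, the drift points towards $c_i$ and has size at least $Mq$, where $q=q(\eta)>0$. Suppose that $|X-c_i|$ crosses this zone outwards during $[s,t]$. Then
\[
K(t-s)^{1/4}\ge r+Mq(t-s),\qquad\text{and hence}\qquad K\ge r^{3/4}(Mq)^{1/4}.
\]
This event has probability $o(1)$. For (B) we must also check that $|X-c_i|$ is at most $\eta/4$ at some time in $[0,\tau]$. If it is not, then $M\tau\tanh(\eta/4)\le|x_0-c_i(0)|+K\tau^{1/4}$, which again has probability $o(1)$.
\medskip

\textbf{Step 3}: Consider any control, and let $\Xi=\Psi(X)+\int_0^Tf\,\d t$ be its random cost. We always have $\Xi\ge-Y$, where $Y=C(1+\|X\|_\mu)$ and $\|Y\|_2\le C$.

If $X$ stays at distance at least $\eta$ from both curves on $(\tau,2\tau]$, then $\Xi\ge\Lambda-Y\ge-Y^2/\Lambda$. If it does not, and (A) holds, then $X$ stays within $2\eta$ of one curve $c_i$ on $[2\tau,T]$. In this case
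\[
\Xi\ge\Psi(X)-\Psi(c_i)\ge-C\eta-C\int_{(0,2\tau)}(1+|X|)\,\d\mu .
\]
With $\ep=\eta+\mu((0,2\tau))+1/\Lambda$, we obtain $V(\pi_0)\ge-C\ep-o(1)$.

Now take the two replicas $u^i\equiv i$, with the map $\gamma$ of Step 1. When (B) holds for both, their running costs equal $-\Psi(c_i)$, and $|Z^i-z_i|<\eta/2$ on $[\tau,T]$. Therefore $\Vb(\pi_0)\le-D+C\ep+o(1)$. We choose $\eta,\tau,\Lambda$ such that $2C\ep<D$, and then take $M$ large. $\Box$
\bigskip

\noindent\textit{Proof of Theorem \ref{thm:sub} (iii):} Let $T=3$, $\sigma=0$, $x_0=0$, $U=\{0,1\}$, $f=0$ and
\[
b(t,x,u)=uI_{[0,1]}(t),\qquad\beta(t,x,u)=u\,(4-x^2)^+I_{(2,3]}(t).
\]
Every state stays in $[-2,2]$, satisfies $X(1)=X(2)$, and is a martingale on $[2,3]$. Let $x_i$ be the projection of $x(i)$ onto $[-2,2]$, and put
\[
\Psi(x)=x_1^2+x_2^2-2x_1\max(x_3,0)-2x_2\min(x_3,0).
\]
This functional satisfies \textbf{(H2)}. It is submodular, since each mixed term is minus a product of nondecreasing functions of two different variables. For every control,
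\[
J(u)=2\,\E\big[X(2)(X(2)-X(3))\big]=0 .
\]
Now take $G=\Z/2\Z$, $u^g\equiv g$ and $\gamma=I_{\{2\}}$. At the three dates, the observed paths take the values $(0,1,0)$ and $(1,0,X^1(3))$. Since $\E[X^1(3)]=1$,
\[
\Jb=1-\E[\max(X^1(3),0)]=\E[\min(X^1(3),0)].
\]
The diffusion $X^1$ is nondegenerate in $(-2,2)$ during $(2,3]$, so $X^1(3)<0$ with positive probability. Hence $\Vb(0,H)<0=V(0,H)$. $\Box$

\begin{thebibliography}{99}
\bibitem{Be} Berger R. The Undecidability of the Domino Problem. Memoirs of the AMS, 66, 1966.
\bibitem{BH} Bj\"ork T, Hult H. A note on Wick products and the fractional Black--Scholes model. Finance and Stochastics, 9 (2005), 197-209.
\bibitem{Bu} Buckdahn R. Anticipative Girsanov Transformations and Skorohod Stochastic Differential Equations. Memoirs of the AMS, 111, N.533, 1994.
\bibitem{BJ} Buckdahn R, Jing S. Peng's maximum principle for a stochastic control problem driven by a fractional and a standard Brownian motion. arXiv:1605.01666.
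\bibitem{DGMU} De Vecchi F C, Giordano L M, Morale D, Ugolini S. A note on the continuity in the Hurst index of the solution of rough differential equations driven by a fractional Brownian motion. arXiv:2002.05281.
\bibitem{DFFN} Dianetti J, Ferrari G, Fischer M, Nendel M. Submodular mean field games: existence and approximation of solutions. Annals of Applied Probability, 31 (2021), 2538-2566.
\bibitem{DSV} Dipierro S, Savin O, Valdinoci E. All functions are locally $s$-harmonic up to a small error. Journal of the European Mathematical Society, 19 (2017), 957-966.
\bibitem{GSU} Ghosh T, Salo M, Uhlmann G. The Calder\'on problem for the fractional Schr\"odinger equation. Analysis \& PDE, 13 (2020), 455-475.
\bibitem{JiMa} Jien Y, Ma J. Stochastic differential equations driven by fractional Brownian motions. Bernoulli, 15 (2009), 846-870.
\bibitem{JL} Jing S, Le\'on J A. Semilinear backward doubly stochastic differential equations and SPDEs driven by fractional Brownian motion with Hurst parameter in (0,1/2). Bulletin des Sciences Math\'ematiques, 135 (2011), 896-935.
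\bibitem{KNP} Kwossek A P, Neuenkirch A, Pr\"omel D J. Stochastic differential equations driven by fractional Brownian motion: dependence on the Hurst parameter. arXiv:2504.04860.
\bibitem{Lo} Lorentz G G. An inequality for rearrangements. American Mathematical Monthly, 60 (1953), 176-179.
\bibitem{NVV} Norros I, Valkeila E, Virtamo J. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli, 5 (1999), 571-587.
\bibitem{P90} Peng S. A general stochastic maximum principle for optimal control problems. SIAM Journal on Control and Optimization, 28 (1990), 966-979.
\bibitem{PSY} Pradhan S, Selk Z, Y\"uksel S. Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory. arXiv:2310.09967.
\bibitem{RY} Revuz D, Yor M. Continuous Martingales and Brownian Motion, third edition. Springer, 1999.
\bibitem{RT} Richard A, Talay D. H\"older continuity in the Hurst parameter of functionals of stochastic differential equations driven by fractional Brownian motion. arXiv:1605.03475.
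\end{thebibliography}

\end{document}
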